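# Robust Hypothesis Testing with α-Divergence Balls of Unknown Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax robust test is designed for a given radius of the uncertainty sets, although this radius is rarely known. For α-divergence balls around two symmetric nominal distributions, it is determined exactly when this knowledge is unnecessary. If $\alpha\le 1/2$, a single test attains the minimax error exponent at every radius, including the Chernoff exponent at the nominal model. If $\alpha>1/2$, which includes the Kullback–Leibler and $\chi^2$ divergences, no such test exists, except for degenerate pairs where the nominal test already is one. For every $\alpha$, the minimax exponent at one prescribed radius is shown to be attainable without any loss in the nominal exponent. The result for $\alpha\le1/2$ is extended to nominal distributions without symmetry. The error bounds hold for every sample size, on general observation spaces and for dependent data.

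## I. Introduction

Detectors in radar, communications and medical screening are derived from statistical models that are only approximately correct. When the nominal distributions $F_0$ and $F_1$ are exact, the likelihood ratio test is optimal and its error probability decays at a rate given by the Chernoff information [1]. Under mismatch it may fail completely. The minimax approach therefore surrounds each nominal distribution with a ball and optimizes the worst case performance over both balls [2].

Huber solved this problem for contamination and total variation neighborhoods [3], and Huber and Strassen for 2-alternating capacities [4]. To describe modeling errors rather than outliers, Dabak and Johnson [5] and Levy [6] considered Kullback–Leibler (KL) balls. Gül and Zoubir [7] replaced the KL-divergence by the α-divergence. They derived the minimax test for one observation and the largest admissible radii. For many observations, Gül [8] recently derived the likelihood ratio test that attains the minimax error exponent for given $\alpha$ and given radii.

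These designs leave two choices to the user, the distance and the radius. A radius that is too small gives no guarantee, and one that is too large wastes performance when the model is accurate. In [7] the radius is the means of adjusting this trade-off, and it is suggested that $\alpha$ be fitted to training data. It has remained open whether the trade-off belongs to the problem or only to the tests that have been used, and whether some distances are better than others in this respect.

The closest earlier work is as follows. In estimation, Beran [9] and Lindsay [10] showed that minimum distance methods can combine efficiency with robustness, and Rieder, Kohl and Ruckdeschel [11] computed the cost of not knowing the radius. Tests that do not use the radius were given for the Hellinger distance by Baraud [12] and Suresh [13], and for contamination by Chen, Gao and Ren [14]. Their guarantees lose constant factors in the radius or in the exponent. Modak, Balakrishnan and Suresh [15] gave a test that distinguishes two Hellinger balls whenever they are disjoint, but did not address its optimality in the exponent. Hoeffding's test [16] and the sequential test of Saha and Ramdas [17] adapt to the alternative while the null hypothesis is fixed. Feder and Merhav [18] studied in general which fraction of the optimal exponent can be attained for all values of an unknown parameter.

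In this paper, both questions are answered at the level of error exponents. For symmetric nominal distributions, one test is minimax at all radii if and only if $\alpha\le1/2$, apart from an explicit degenerate case. The squared Hellinger distance is thus the last member of the family for which the radius need not be known, and the KL-divergence lies on the wrong side of the boundary. For every $\alpha$, protection at one given radius costs nothing at the nominal model. The main tool is an exchange property of α-divergence balls, which also covers nominal distributions without symmetry.

Section II reduces the problem to the separation of convex sets. Section III states the results and proves them in three parts: the construction of the test, the converse, and the extension to general nominal distributions. Section IV gives examples, and Section V concludes the paper.

## II. Problem Formulation

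### A. Background

Let $f_0$ and $f_1$ be distinct, strictly positive probability densities on a σ-finite measure space $(\Omega,\mathscr A,\mu)$, and let $l=f_1/f_0$. Integrals without a differential are taken with respect to $\mu$. For $\alpha\in\mathbb R$ define

$$\varphi(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},\qquad d(g,f)=f\varphi(g/f),\qquad D_\alpha(g,f)=\int d(g,f),$$

with the limits $\varphi(x)=x-1-\log x$ for $\alpha=0$ and $\varphi(x)=x\log x-x+1$ for $\alpha=1$. The function $d$ for $\alpha=1$ is written $d_1$, so that $D_1$ is the KL-divergence. Each $D_\alpha$ is jointly convex, and for densities $g,f$ and constants $\beta,\kappa>0$,

$$\int d(\beta g,\kappa f)=d(\beta,\kappa)+\beta^\alpha\kappa^{1-\alpha}D_\alpha(g,f).\tag{1}$$

The convex conjugate of $\varphi$ is

$$\varphi^*(s)=\sup_{x\ge0}\{sx-\varphi(x)\}=\int_0^s r(t)\,dt,\qquad r(s)=\big(1+(\alpha-1)s\big)^{1/(\alpha-1)}.$$

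Here $r(s)=e^s$ for $\alpha=1$. Where the base is not positive, $r=0$ for $\alpha>1$ and $r=\infty$ for $\alpha<1$.

Under $\mathcal H_j$, the observations $Y_1,\dots,Y_n$ are i.i.d. with a density in

$$\mathcal G_j(\epsilon)=\{g:\ D_\alpha(g,f_j)\le\epsilon\},\qquad j\in\{0,1\}.$$

For a possibly randomized decision rule $\delta_n$, let $P_0(\delta_n,\epsilon)$ be the supremum of the false alarm probability over $\mathcal G_0(\epsilon)$. Let $P_1(\delta_n,\epsilon)$ be the supremum of the miss detection probability over $\mathcal G_1(\epsilon)$.

### B. Separation of requirements

A *requirement* is a pair $R=(\epsilon,E)$ of a radius $\epsilon\ge0$ and an exponent $E>0$. A sequence of tests *meets* $R$ under $\mathcal H_j$ if $\liminf_n-\frac1n\log P_j(\delta_n,\epsilon)\ge E$. Associate with $R$ the convex set of densities

$$\mathcal A_j(R)=\{q:\ D_1(q,g)\le E\text{ for some }g\in\mathcal G_j(\epsilon)\}.$$

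Let $R_j=(\epsilon_j,E_j)$ be a requirement for $\mathcal H_j$, $j\in\{0,1\}$. The pair $(R_0,R_1)$ is called

- *incompatible* if there are densities $q$ and $g_j\in\mathcal G_j(\epsilon_j)$ with $D_1(q,g_j)<E_j$ for both $j$, and *compatible* otherwise;
- *separated* if $\sup_{q\in\mathcal A_0(R_0)}\int Tq<\inf_{q\in\mathcal A_1(R_1)}\int Tq$ for some bounded function $T$.

A separated pair is compatible. Both properties are preserved when radii or exponents are lowered. The following facts are of a standard kind, cf. [19], [20], and are proved in Appendix A.

**Lemma II.1.**

1. If one sequence of tests meets $R_0$ under $\mathcal H_0$ and $R_1$ under $\mathcal H_1$, then $(R_0,R_1)$ is compatible.
2. A compatible pair becomes separated when both exponents are strictly lowered.
3. For bounded $T$, the inequality $\sup_{\mathcal A_j(\epsilon,E)}\int Tq<0$ holds if and only if $\sup_{g\in\mathcal G_j(\epsilon)}\int e^{wT}g<e^{-E}$ for some $w>0$.
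4. The separated pairs and the incompatible pairs form open subsets of $([0,\infty)\times(0,\infty))^2$.
5. Let $\alpha<1$. A requirement $(\epsilon,E)$ is incompatible with every requirement for the other hypothesis if $\epsilon$ exceeds a finite bound $\bar\epsilon(E)$, or if $\epsilon>0$ is fixed and $E$ is large enough.

By parts 1–3 and Markov's inequality, the minimax exponent for known radii is

$$C(\epsilon_0,\epsilon_1)=\inf\big\{\max_jD_1(q,g_j):\ q\text{ a density},\ g_j\in\mathcal G_j(\epsilon_j)\big\}.$$

Indeed, $((\epsilon_0,E),(\epsilon_1,E))$ is compatible if and only if $E\le C(\epsilon_0,\epsilon_1)$. Write $C(\epsilon)=C(\epsilon,\epsilon)$. Then $\bar C=C(0)\in(0,\infty)$ is the Chernoff information of the nominal pair.

### C. Problem definition

A sequence of tests is called *radius-free minimax* if it meets $(\epsilon,C(\epsilon))$ under both hypotheses for every $\epsilon\ge0$ with $C(\epsilon)>0$. The tests may depend on $f_0,f_1,\alpha$ and $n$, but not on $\epsilon$. Equal radii are natural under the following assumption.

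**Assumption II.2.** There is a measurable, $\mu$-preserving involution $\sigma$ of $\Omega$ with $f_1=f_0\circ\sigma$.

This includes the condition $f_1(y)=f_0(-y)$ of [6], and any known signal in additive noise with an even density. Monotonicity of $l$ is not required. The terms *even* and *odd* refer to $\sigma$ below.

## III. Robust Detection with Unknown Radius

On the interval $Z=\{z:1+(\alpha-1)e^z>0\}$ define

$$\psi(z)=z+\log r(e^z),\qquad v(z)=\frac1{\psi'(z)}=1-\frac{e^z}{1+\alpha e^z}.$$

The function $\psi$ is an increasing bijection from $Z$ to $\mathbb R$, and

$$v'(z)=-\frac{e^z}{(1+\alpha e^z)^2},\qquad v''(z)=-\frac{e^z(1-\alpha e^z)}{(1+\alpha e^z)^3}.\tag{2}$$

Hence $v$ is concave on $Z$ if $\alpha\le1/2$, whereas for $\alpha>1/2$ it has an inflection point at $-\log\alpha\in Z$. This is the source of the following dichotomy.

**Theorem III.1.** Let Assumption II.2 hold.

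(i) If $\alpha\le1/2$, then for every $n$ there is a test $\hat\delta_n$ such that

$$\max_jP_j(\hat\delta_n,\epsilon)\le3\lceil n\bar C\rceil\,e^{-nC(\epsilon)}\qquad\text{for all }\epsilon\ge0.\tag{3}$$

In particular, $(\hat\delta_n)$ is radius-free minimax.

(ii) If $\alpha>1/2$ and there is no constant $b$ with $|\log l|\in\{0,b\}$ almost everywhere, then no radius-free minimax test exists. There are already two radii at which the minimax exponents cannot both be attained.

(iii) If such a constant $b$ exists, the nominal likelihood ratio test is radius-free minimax for every $\alpha$.

The two radii in (ii) are necessarily positive, as the next theorem shows.

**Theorem III.2.** Let Assumption II.2 hold, and fix any $\alpha\in\mathbb R$ and $\epsilon>0$. For every $n$ there is a test $\hat\delta_n$ with

$$\max_jP_j(\hat\delta_n,0)\le3e^{-n\bar C}\qquad\text{and}\qquad\max_jP_j(\hat\delta_n,\epsilon)\le3e^{-nC(\epsilon)}.$$

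Without symmetry, the diagonal $\epsilon_0=\epsilon_1$ is replaced by a curve.

**Theorem III.3.** Let $\alpha\le1/2$, and do not assume symmetry. There are nonincreasing functions $\epsilon_0,\epsilon_1:(0,\bar C]\to[0,\infty)$ with $\epsilon_j(\bar C)=0$ and $C(\epsilon_0(E),\epsilon_1(E))=E$, and for every $n$ a test $\hat\delta_n$, such that

$$P_j(\hat\delta_n,\epsilon_j(E))\le3\lceil n\bar C\rceil\,e^{-nE}\qquad\text{for all }E\in(0,\bar C],\ j\in\{0,1\}.\tag{4}$$

The numerical bounds in all three theorems remain valid for dependent observations, provided that the conditional density of each observation given the past lies in the relevant ball.

The tests are derived in three steps. The majorization step describes the sets $\mathcal A_j$ by convex functions of one variable. The uncrossing step shows that requirements with different radii can be separated from each other. The combination step assembles the separating statistics into one test.

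### A. Derivation of the robust test

#### 1) Majorization step

A *majorant* of a requirement $R$ for $\mathcal H_j$ is a function $H:\mathbb R\to(-\infty,\infty]$, not identically infinite, with two properties. First,

$$\int Sq\le\int H(S)f_j\qquad\text{for all }q\in\mathcal A_j(R)\text{ and all bounded }S.\tag{5}$$

Second, $H$ is a primitive of a continuous nondecreasing function $u:\mathbb R\to[0,\infty]$ with $u(-\infty)=0$ and $u(\infty)=\infty$, called its *slope*. If $H_0,H_1$ are majorants of $R_0,R_1$ and a bounded $T$ satisfies

$$\int H_0(T)f_0+\int H_1(-T)f_1<0,\tag{6}$$

then $T$ separates $(R_0,R_1)$. The next lemma, proved in Appendix B, gives the converse.

**Lemma III.4.** Let $R=(\epsilon,E)$, and let $T$ be bounded with $\sup_{\mathcal A_j(R)}\int Tq<0$. Then $R$ has a majorant $H$ with $\int H(T)f_j<0$ and the following form, where $z=(t-m)/a$ for some $a>0$ and $m\in\mathbb R$.

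(a) If $\epsilon=0$, its slope is $u(t)=e^z$.

(b) If $\epsilon>0$, its slope is $u(t)=e^zr(Be^z-A)$ for some $A\in\mathbb R$ and $B>0$.

(c) If $\alpha<1$, $\epsilon>0$ and $\alpha(1-\alpha)\epsilon<1$, one can take

$$H(t)=m+a\big[\kappa\varphi^*(e^z)+E+K_\epsilon(\kappa)\big],\qquad\kappa>0,\tag{7}$$

with slope $\kappa e^{\psi(z)}$ for $z\in Z$ and $\infty$ elsewhere. The function $K_\epsilon$ depends only on $\alpha$ and $\epsilon$. Every choice of $(a,m,\kappa)$ in (7) gives a majorant of $R$. For $\epsilon\le\tilde\epsilon$ in this range, $K_{\tilde\epsilon}-K_\epsilon$ is nondecreasing in $\kappa$.

#### 2) Uncrossing step

**Lemma III.5.** Let $H_j$ and $\tilde H_j$ be majorants of $R_j$ and $\tilde R_j$, with slopes $u_j$ and $\tilde u_j$. Let both $(H_0,H_1,T)$ and $(\tilde H_0,\tilde H_1,\tilde T)$ satisfy (6). Suppose that $u_j=\tilde u_j\circ\gamma_j$, where $\gamma_0,\gamma_1:\mathbb R\to\mathbb R$ are nondecreasing and either both concave or both convex. Then $(R_0,\tilde R_1)$ or $(\tilde R_0,R_1)$ is separated.

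*Proof.* Put $\bar\gamma_1(t)=-\gamma_1(-t)$. One of $\gamma_0,\bar\gamma_1$ is concave and the other is convex.

We first find an affine function $\Lambda(t)=b_1t+b_0$ that lies between $\gamma_0(t)$ and $\bar\gamma_1(t)$ at every $t$, cf. [21]. Take $t_1<t_2<t_3$. At $t_2$, the chord of the concave function over $[t_1,t_3]$ is at most $\max(\gamma_0,\bar\gamma_1)$, and the chord of the convex function is at least $\min(\gamma_0,\bar\gamma_1)$. Some convex combination of the two chords therefore has the required property at all three points. The admissible $(b_0,b_1)$ for one $t$ form a closed strip in the plane, and two different strips have a compact intersection. Helly's theorem now gives $\Lambda$.

Next we show that $b_1>0$. Both $\gamma_0$ and $\bar\gamma_1$ are nondecreasing, so $b_1\ge0$. Both are nonconstant, so the convex one tends to $\infty$ at $\infty$ and the concave one tends to $-\infty$ at $-\infty$. Suppose $b_1=0$.

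- If the $\gamma_j$ are concave, then $\gamma_0\le b_0\le\bar\gamma_1$ everywhere. Hence $\tilde u_0(b_0)=\tilde u_1(-b_0)=\infty$, and (6) forces $\tilde T=b_0$ almost everywhere.
- If the $\gamma_j$ are convex, then $\bar\gamma_1\le b_0\le\gamma_0$ everywhere. Hence $\tilde u_0(b_0)=\tilde u_1(-b_0)=0$, so $\tilde H_0$ and $\tilde H_1$ are minimal at $b_0$ and $-b_0$, respectively.

In both cases $\tilde H_0(b_0)+\tilde H_1(-b_0)<0$. This is impossible, since (5) with constant $S$ gives $\tilde H_j(t)\ge t$.

Replace $\tilde T$, $\tilde H_0(t)$ and $\tilde H_1(t)$ by

$$\frac{\tilde T-b_0}{b_1},\qquad\frac{\tilde H_0(b_1t+b_0)-b_0}{b_1},\qquad\frac{\tilde H_1(b_1t-b_0)+b_0}{b_1}.$$

This preserves (5) and (6). By the choice of $\Lambda$, the new slopes satisfy, at every $t$,

$$\tilde u_0(t)\le u_0(t),\ \ \tilde u_1(-t)\le u_1(-t)\qquad\text{or}\qquad\tilde u_0(t)\ge u_0(t),\ \ \tilde u_1(-t)\ge u_1(-t).\tag{8}$$

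Let $M$ bound $|T|$ and $|\tilde T|$. All four majorants are finite at $-M$. Let $J(H_0,H_1)$ be the minimum of $\int H_0(S)f_0+\int H_1(-S)f_1$ over $|S|\le M$. Writing each majorant as an integral of its slope gives

$$J(H_0,H_1)=H_0(-M)+H_1(-M)+\int\!\!\int_{-M}^M\min\{u_0(t)f_0,\ u_1(-t)f_1\}\,dt.\tag{9}$$

The minimum is attained at $S=\sup\{t\in[-M,M]:u_0(t)\le l\,u_1(-t)\}$, with $\sup\emptyset=-M$. The same formula holds for the other three pairings.

For $x\ge\tilde x$ and $y\ge\tilde y$ in $[0,\infty]$,

$$\min(x,\tilde y)+\min(\tilde x,y)\le\min(x,y)+\min(\tilde x,\tilde y).$$

Together with (8) and (9), this yields

$$J(H_0,\tilde H_1)+J(\tilde H_0,H_1)\le J(H_0,H_1)+J(\tilde H_0,\tilde H_1)<0.$$

One of the two terms on the left is negative, which is (6) for the corresponding pair. ∎

**Proposition III.6 (exchange property).** Let $\alpha\le1/2$, $R_j=(\epsilon_j,E_j)$ and $\tilde R_j=(\tilde\epsilon_j,\tilde E_j)$, with $0<\epsilon_j\le\tilde\epsilon_j$. If $(R_0,R_1)$ and $(\tilde R_0,\tilde R_1)$ are separated, then so is $(R_0,\tilde R_1)$ or $(\tilde R_0,R_1)$.

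*Proof.* We have $\alpha(1-\alpha)\tilde\epsilon_j<1$, since otherwise $\mathcal G_j(\tilde\epsilon_j)$ contains every density. Add constants to the two separating statistics so that they separate at the level zero. Lemma III.4(c) then gives majorants $H_j,\tilde H_j$ satisfying (6), with parameters $(a_j,m_j,\kappa_j)$ and $(\tilde a_j,\tilde m_j,\tilde\kappa_j)$.

Suppose first that $\tilde\kappa_0>\kappa_0$. The function

$$\Delta(\kappa)=\tilde E_0+K_{\tilde\epsilon_0}(\kappa)-E_0-K_{\epsilon_0}(\kappa)$$

is nondecreasing. If $\Delta(\kappa_0)\le0$, the majorant of $\tilde R_0$ with the parameters of $H_0$ is at most $H_0$, so $(\tilde R_0,R_1)$ is separated. Otherwise $\Delta(\tilde\kappa_0)>0$. Then the majorant of $R_0$ with the parameters of $\tilde H_0$ is at most $\tilde H_0$, so $(R_0,\tilde R_1)$ is separated. The case $\tilde\kappa_1>\kappa_1$ is analogous.

It remains to treat $s_j=\log(\kappa_j/\tilde\kappa_j)\ge0$ for both $j$. The increasing bijection $\Gamma_j(z)=\psi^{-1}(\psi(z)+s_j)$ of $Z$ satisfies $\Gamma_j(z)\ge z$ and $\Gamma_j'=v(\Gamma_j)/v(z)$. Since $v$ is concave by (2),

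$$\Gamma_j''(z)=\frac{v(\Gamma_j)\,\big(v'(\Gamma_j)-v'(z)\big)}{v(z)^2}\le0.$$

Extend $\Gamma_j$ to the right of $Z$ by the constant $\sup Z$. The extension is concave and nondecreasing. The functions $\gamma_j(t)=\tilde m_j+\tilde a_j\Gamma_j((t-m_j)/a_j)$ satisfy $u_j=\tilde u_j\circ\gamma_j$, and Lemma III.5 applies. ∎

#### 3) Combination step

The following rule is the usual aggregation of pairwise tests, cf. [20].

**Lemma III.7.** Let $R_j^i=(\epsilon_j^i,E_j^i)$, $1\le i\le N$, be requirements such that $(R_0^i,R_1^k)$ is compatible for all $i,k$. For every $n$ there is a test with $P_j(\hat\delta_n,\epsilon_j^i)\le(3/e)Ne^{-nE_j^i}$ for all $i,j$.

*Proof.* Lower all exponents by $\eta>0$, where $e^{n\eta}\le3/e$ and $\eta<\min E_j^i$. By Lemma II.1(2), the pair $(i,k)$ is then separated at the level zero by some $T_{ik}$. Put

$$\hat\delta_n=\mathbf 1\Big\{\min_i\max_kS_{ik}>0\Big\},\qquad S_{ik}=\sum_{t=1}^nT_{ik}(Y_t).\tag{10}$$

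For any $i$, deciding for $\mathcal H_1$ requires $S_{ik}>0$ for some $k$. Under $\mathcal G_0(\epsilon_0^i)$, each of these $N$ events has probability at most $e^{-n(E_0^i-\eta)}$, by Lemma II.1(3) and Markov's inequality. For any $k$, deciding for $\mathcal H_0$ requires $S_{ik}\le0$ for some $i$, which is bounded in the same way under $\mathcal G_1(\epsilon_1^k)$. Successive conditioning gives the same bounds for dependent observations. ∎

**Corollary III.8.** Let $\epsilon_0,\epsilon_1$ be nonincreasing on $(0,\bar C]$, and let $((\epsilon_0(E),E),(\epsilon_1(E'),E'))$ be compatible for all $E,E'$. Then (4) holds for a suitable test.

*Proof.* Apply Lemma III.7 with $N=\lceil n\bar C\rceil$ and the levels $E^i=i\bar C/N$. Rounding $E$ down to a level can only enlarge the balls, and it costs at most a factor $e$. For $E<E^1$ the bound (4) exceeds one. ∎

*Proof of Theorem III.1(i).* Let $\epsilon(E)=\max\{\epsilon:C(\epsilon)\ge E\}$, which exists by Lemma II.1(4) and (5). Fix $E>\tilde E$, and put $R=(\epsilon(E),E)$ and $\tilde R=(\epsilon(\tilde E),\tilde E)$. The pairs $(R,R)$ and $(\tilde R,\tilde R)$ are compatible.

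Lower the exponents by a small $\eta>0$, so that both pairs are separated. They remain separated when all radii are raised by a sufficiently small common amount. Proposition III.6 now separates one of the two cross pairs. The map $q\mapsto q\circ\sigma$ interchanges the cross pairs, so both are separated. Letting $\eta\to0$ shows that $(R,\tilde R)$ and $(\tilde R,R)$ are compatible.

Corollary III.8 applies with $\epsilon_0(E)=\epsilon_1(E)=\epsilon(E)$. Taking $E=C(\epsilon)$ gives (3), which is trivial when $C(\epsilon)=0$. ∎

*Proof of Theorem III.2.* We may assume $C(\epsilon)>0$. Let $R=(0,\bar C-\eta)$ and $\tilde R=(\epsilon,C(\epsilon)-\eta)$ for small $\eta>0$. If $T$ separates $(R,R)$, then the odd function $T-T\circ\sigma$ separates it at the level zero. Hence (6) can be achieved with $H_0=H_1$ as in Lemma III.4(a). Likewise, $(\tilde R,\tilde R)$ admits $\tilde H_0=\tilde H_1$ as in Lemma III.4(b). Call the slopes $u$ and $\tilde u$.

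The function $\log u$ is affine. On the interval where $0<\tilde u<\infty$, the function $\log\tilde u$ increases onto $\mathbb R$. Its second derivative with respect to $z$ is

$$\frac{(1-(\alpha-1)A)\,Be^z}{\big(1+(\alpha-1)(Be^z-A)\big)^2},$$

which has constant sign. Thus $\gamma_0=\gamma_1=\tilde u^{-1}\circ u$ is finite on $\mathbb R$ and is concave or convex. By Lemma III.5 and symmetry, both cross pairs are separated. Let $\eta\to0$ and apply Lemma III.7 with $N=2$, noting that $6/e<3$. ∎

*Proof of Theorem III.1(iii).* For $E<C(\epsilon)$, the pair $((\epsilon,E),(\epsilon,E))$ is separated. By Lemma III.4 it is also separated by the minimizer $S$ in (9), which is a nondecreasing function of $l$. Therefore $S-S\circ\sigma$ separates it at the level zero. When $|\log l|\in\{0,b\}$, this odd function is a positive multiple of $\log l$. Lemma II.1(3) completes the proof. ∎

### B. Impossibility for α > 1/2

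We first parametrize the least favorable densities. They are the symmetric case of those in [8], and their optimality is verified here directly.

Fix $\alpha>0$ and $\theta\in Z$. For each $y$ there is a unique $p(y)>0$ such that the numbers $z_j=\psi^{-1}(\log(p/f_j))$ satisfy $z_0+z_1=2\theta$. Write $z_0=\theta+c_\theta$ and $z_1=\theta-c_\theta$. Then $p$ is even, $c_\theta$ is odd, and

$$\log l=\psi(\theta+c_\theta)-\psi(\theta-c_\theta).\tag{11}$$

In particular, $|c_\theta|$ is a strictly increasing function of $|\log l|$. Since $pe^{-z_j}=f_jr(e^{z_j})$ and $\min_jz_j\le\theta$, we have $pe^{|c_\theta|}\le e^\theta r(e^\theta)(f_0+f_1)$. We may therefore define

$$q_\theta=\frac p{\int p},\qquad C_\theta=\log\int q_\theta\cosh c_\theta>0,\qquad g_{0,\theta}=q_\theta e^{-c_\theta-C_\theta},\qquad g_{1,\theta}=q_\theta e^{c_\theta-C_\theta}.\tag{12}$$

These $g_{j,\theta}$ are densities, and $Wg_{0,\theta}=f_0r(e^{z_0})$ for a constant $W>0$. For $s\ge0$ we have $\varphi(r(s))\le s\,r(s)$, so $\int d(Wg_{0,\theta},f_0)\le\int p$. By (1) and symmetry, the radius

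$$\epsilon_\theta=D_\alpha(g_{0,\theta},f_0)=D_\alpha(g_{1,\theta},f_1)$$

is finite. Since $\varphi'(r(s))=s$, convexity and (1) give, for all $g\in\mathcal G_0(\epsilon_\theta)$,

$$W\int e^{z_0}(g-g_{0,\theta})\le\int d(Wg,f_0)-\int d(Wg_{0,\theta},f_0)\le0.$$

Thus $\int e^{c_\theta}g\le e^{-C_\theta}$ on $\mathcal G_0(\epsilon_\theta)$, and by symmetry $\int e^{-c_\theta}g\le e^{-C_\theta}$ on $\mathcal G_1(\epsilon_\theta)$. The test $\sum_tc_\theta(Y_t)>0$ therefore has exponent at least $C_\theta$. On the other hand, $D_1(q_\theta,g_{j,\theta})=C_\theta$, because $c_\theta$ is odd. Consequently,

$$C(\epsilon_\theta)=C_\theta.\tag{13}$$

*Proof of Theorem III.1(ii).* The idea is that at the inflection point of $v$, the density $q_\theta$ is stationary while the statistic $c_\theta$ changes its shape.

Implicit differentiation gives

$$\partial_\theta\log p=\frac2{v(z_0)+v(z_1)},\qquad\partial_\theta z_j=v(z_j)\,\partial_\theta\log p.\tag{14}$$

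The function $v$ is decreasing, with $0<v<1$ and $|v'|\le1/(4\alpha)$. The denominator in (14) is at least $v(\theta)$. Hence the first two $\theta$-derivatives of $\log p$ and $c_\theta$ are bounded, uniformly in $y$ and locally uniformly in $\theta$.

Let $\theta^*=-\log\alpha$, which lies in $Z$ because $\alpha>1/2$. For $\theta^*\pm x\in Z$,

$$v(\theta^*\pm x)=1-\frac{1\pm\tanh(x/2)}{2\alpha}.$$

Write $q_*$ and $c_*$ for the functions at $\theta^*$. By (14), $\partial_\theta\log p=2\alpha/(2\alpha-1)$ at $\theta^*$. This does not depend on $y$, so it disappears on normalization. Using the subscript $\pm$ for $\theta^*\pm h$, we obtain, uniformly in $y$,

$$\log\frac{q_\pm}{q_*}=O(h^2),\qquad c_\pm=c_*\mp\frac{h\tanh(c_*/2)}{2\alpha-1}+O(h^2).\tag{15}$$

The ratio $\tanh(x/2)/x$ is strictly decreasing for $x>0$. By (11) and the hypothesis on $l$, the odd functions $c_*$ and $\tanh(c_*/2)$ are therefore linearly independent. Both are $q_*$-integrable, so there is a bounded odd function $\xi$ with

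$$\int\xi c_*q_*=0,\qquad\int\xi\tanh(c_*/2)\,q_*=2\alpha-1.$$

Let $V=\int\xi^2q_*$ and fix $0<\eta<1/V$. For small $h>0$, the function $q=q_*(1+\eta h\xi)$ is a density. From (15) and the bound $D_1(q,q')\le\int(q-q')^2/q'$,

$$D_1(q,q_\pm)\le\eta^2Vh^2+O(h^3).$$

Since $\int c_\pm q_*=0$, (15) also gives $\int c_\pm q=\mp\eta h^2+O(h^3)$. By (12),

$$D_1(q,g_{0,+})=C_++D_1(q,q_+)+\int c_+q\le C_+-\eta(1-\eta V)h^2+O(h^3),$$

$$D_1(q,g_{1,-})=C_-+D_1(q,q_-)-\int c_-q\le C_--\eta(1-\eta V)h^2+O(h^3).$$

For small $h$, the pair $((\epsilon_+,C_+),(\epsilon_-,C_-))$ is therefore incompatible. By (13) and Lemma II.1(1), no sequence of tests attains the minimax exponent at both $\epsilon_+$ and $\epsilon_-$. ∎

### C. Nominal distributions without symmetry

Symmetry was used above to pass from one cross pair to both. Without it, the radii are chosen so that both cross pairs are compatible. The argument resembles the construction of assortative matchings by Legros and Newman [22]. Throughout this part $\alpha\le1/2$.

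**Lemma III.9.** Let $(R_0,R_1)$ and $(\tilde R_0,\tilde R_1)$ be compatible, with radii $0<\epsilon_j\le\tilde\epsilon_j$. If one of the cross pairs $(R_0,\tilde R_1)$ and $(\tilde R_0,R_1)$ is not separated, then the other is compatible.

*Proof.* We first show that a compatible point $P\in(0,\infty)^4$ becomes separated when just one exponent is lowered. The incompatible points form an open convex set $\mathcal I$, by Lemma II.1(4) and joint convexity. If the lowered point were not separated, it would lie in the closure of $\mathcal I$, by Lemma II.1(2). Raising the same exponent far enough gives a point of $\mathcal I$, by Lemma II.1(5). The point $P$ lies strictly between these two points and would belong to $\mathcal I$, a contradiction.

Now suppose that $(\tilde R_0,R_1)$ is not separated. Lower the exponents of $R_0$ and $\tilde R_1$ by $\eta$. Both given pairs become separated, so Proposition III.6 separates the lowered version of $(R_0,\tilde R_1)$. Let $\eta\to0$. The other case is analogous. ∎

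*Proof of Theorem III.3.* Call a pair *tight* if it is compatible but not separated. For a tight pair with radii $x,y$ and common exponent $E$, Lemma II.1(2) gives $C(x,y)=E$. Along a line segment that starts at a separated pair, the first pair that is not separated is tight, by Lemma II.1(4).

*Finitely many levels.* Let $\bar C>E^1>\dots>E^N>0$. We construct tight pairs $R_0^i=(x_i,E^i)$, $R_1^i=(y_i,E^i)$ with positive, nondecreasing radii. At the level $E^1$, zero radii give a separated pair. Increase both radii equally until the pair is tight.

Given the $i$th pair, put $E=E^{i+1}$. Let $\bar x\ge x_i$ be the largest radius for which $((\bar x,E),R_1^i)$ is compatible. Let $\bar y\ge y_i$ be the largest radius for which $(R_0^i,(\bar y,E))$ is compatible.

The pair $((\bar x,E),(\bar y,E))$ is not separated. Otherwise it would stay compatible after a small increase of both radii, while both of its cross pairs with $(R_0^i,R_1^i)$ would be incompatible. This contradicts Lemma III.9.

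The pair $((x_i,E),(y_i,E))$ is separated. Hence some point $(x_{i+1},y_{i+1})$ on the segment from $(x_i,y_i)$ to $(\bar x,\bar y)$ gives a tight pair. By construction, $(R_0^i,R_1^k)$ is compatible whenever $|i-k|\le1$.

For $k>i+1$ we use induction on $k-i$. Apply Lemma III.9 to the compatible pairs $(R_0^i,R_1^{k-1})$ and $(R_0^{k-1},R_1^k)$. Their cross pair $(R_0^{k-1},R_1^{k-1})$ is not separated, so $(R_0^i,R_1^k)$ is compatible. The pair $(R_0^k,R_1^i)$ is treated in the same way.

*All levels.* Regard $(\epsilon_0(E),\epsilon_1(E))_{0<E<\bar C}$ as a point of the compact product space $\prod_E[0,\bar\epsilon(E)]^2$. We require monotonicity, compatibility of every two levels (equal or not), and $C(\epsilon_0(E),\epsilon_1(E))\le E$ for each $E$. Each of these conditions is closed, by Lemma II.1(2) and (4). Any finitely many of them can be satisfied, by the preceding construction. Hence all can be satisfied at once, and then $C(\epsilon_0(E),\epsilon_1(E))=E$.

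Finally, put $\epsilon_j(\bar C)=0$. Compatibility of this level with the others follows by lowering one radius to zero and letting its exponent tend to $\bar C$. Corollary III.8 completes the proof. ∎

The curve in Theorem III.3 cannot in general be prescribed. On a two-point alphabet the sets $\mathcal A_j$ are intervals, and the level $\bar C$ fixes the point at which they must meet at all other levels.

## IV. Examples

Consider first the squared Hellinger distance, $\alpha=1/2$, under Assumption II.2. Write $\cos\omega=\int\sqrt{f_0f_1}$ and $\epsilon=4(1-\cos\vartheta)$ with $0<\vartheta<\omega/2$. With $\tau=e^\theta/2$, (12) gives $\sqrt{g_{j,\theta}}\propto\sqrt{f_j}+\tau\sqrt{f_{1-j}}$. The radius equals $\epsilon$ when $\tau=\sin\vartheta/\sin(\omega-\vartheta)$, and then

$$c_\theta=\log\frac{\sqrt l+\tau}{1+\tau\sqrt l},\qquad e^{-C(\epsilon)}=\cos(\omega-2\vartheta).$$

The single test (10) thus has both error probabilities at most $3\lceil n\bar C\rceil\cos^n(\omega-2\vartheta)$ for all $\vartheta$. This covers every radius below the limit $4-2\sqrt{2(1+\cos\omega)}$ found in [7].

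The gain over the classical robust test $\sum_tc_\theta(Y_t)>0$ can be large. Let $F_0=\mathcal N(-s,1)$ and $F_1=\mathcal N(s,1)$, so that $\bar C=s^2/2$. Fix $0<\epsilon<4-2\sqrt2$ and let $s\to\infty$. Then $c_\theta$ is increasing, $c_\theta\ge\log\tau$, and $c_\theta(1)/\log(1/\tau)\to1$. For any $\eta>0$ and large $s$, the classical test therefore raises an alarm whenever a fraction $1/2+\eta$ of the observations exceeds $1$. Its nominal exponent is at most

$$-(1/2+\eta)\log F_0\big((1,\infty)\big)=(1/2+\eta)(1+o(1))\,\bar C.$$

At high signal-to-noise ratio it thus loses at least half of the nominal exponent. The test (10) loses none, and it has the same worst case exponent at the radius $\epsilon$.

For the same Gaussian pair with KL balls, the setting of [5], [6], Theorem III.1(ii) excludes a radius-free minimax test for every $s>0$. The obstruction occurs near the radius at which (11) reads $\log l=2c+2\sinh c$.

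Finally, consider $M$ distinct known signals in additive noise with a positive even density on $\mathbb R^k$, and let $\alpha\le1/2$. Every two hypotheses satisfy Assumption II.2. Run the test (10) on every pair, and choose the hypothesis that wins all of its comparisons if there is one. By the union bound, this rule attains at every common radius the smallest of the pairwise minimax exponents. No rule can do better, even if the radius is known.

## V. Conclusion

For α-divergence balls around symmetric nominal distributions, the existence of a test that attains the minimax error exponent at all radii has been characterized. Such a test exists for $\alpha\le1/2$, and for $\alpha>1/2$ it exists only in a degenerate case. For every $\alpha$, the nominal exponent and the minimax exponent at one radius can be attained together. For $\alpha\le1/2$ and general nominal distributions, one test is minimax along a whole curve of radii starting at the nominal model.

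Optimality has been established for error exponents, with explicit upper bounds at every sample size. Exact minimaxity at finite $n$ is not claimed. Open problems include whether the factor $\lceil n\bar C\rceil$ can be replaced by a constant, how large the unavoidable loss is for $\alpha>1/2$, and what form the converse takes without symmetry.

## Appendix A. Proof of Lemma II.1

1) Let $D_1(q,g_j)<E_j$ for both $j$. For some $j$ and infinitely many $n$, the test decides against $\mathcal H_j$ with probability at least $1/2$ under $q^{\otimes n}$. By the law of large numbers,

$$\sum_t\log(q/g_j)(Y_t)\le n\big(D_1(q,g_j)+\eta\big)$$

with $q^{\otimes n}$-probability tending to one, for any $\eta>0$. A change of measure bounds the error under $g_j$ from below by $\frac14e^{-n(D_1(q,g_j)+\eta)}$ along this subsequence. For small $\eta$ this violates $R_j$.

2) Let $E_j'<E_j$, and let $q_j\in\mathcal A_j(\epsilon_j,E_j')$ with associated densities $g_j$. Put $1-\eta=\int\min(q_0,q_1)$ and, for $\eta<1$, $q=\min(q_0,q_1)/(1-\eta)$. Then $q_j=(1-\eta)q+\eta q_j'$ for densities $q_j'$, and

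$$E_j'\ge D_1(q_j,g_j)\ge(1-\eta)D_1(q,g_j)+(1-\eta)\log(1-\eta)+\eta\log\eta.$$

If $\eta$ could be arbitrarily small, the original pair would be incompatible. The two convex sets therefore have positive $L^1$ distance, and the Hahn–Banach theorem gives a separating $T\in L^\infty$.

3) The function $E'\mapsto\sup_{\mathcal A_j(\epsilon,E')}\int Tq$ is finite, concave and nondecreasing on $[0,\infty)$. Suppose it is negative at $E$. Take a supporting line at $E$ and increase its slope slightly. This gives $a,\eta>0$ with

$$\int Tq\le a\big(D_1(q,g)-E\big)-\eta$$

for all $q$ and all $g\in\mathcal G_j(\epsilon)$. Choosing $q\propto e^{T/a}g$ proves the claim with $w=1/a$. The converse follows from $w\int Tq\le D_1(q,g)+\log\int e^{wT}g$.

4) For bounded $X$, the function $\epsilon\mapsto\sup_{\mathcal G_j(\epsilon)}\int Xg$ is concave, hence continuous for $\epsilon>0$. It is also continuous at zero, since Jensen's inequality gives $D_\alpha(g,f)\ge\varphi(1-\|g-f\|_1/2)$. Openness of separation follows from part 3. For an incompatible pair, replace $g_j$ by $(1-\eta)g_j+\eta f_j$. The new density lies in $\mathcal G_j((1-\eta)\epsilon_j)$, and $D_1(q,g_j)$ grows by at most $-\log(1-\eta)$. This proves openness of incompatibility.

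5) Let $g=(1-\eta)f_{1-j}+\eta f_j$ with $0<\eta<1$. For $\alpha<1$, the function $\varphi$ grows at most linearly on $[\eta,\infty)$, so $D_\alpha(g,f_j)$ is finite. By convexity it tends to zero as $\eta\to1$. Moreover, $D_1(f_{1-j},g)\le-\log(1-\eta)$. Take $q=g_{1-j}=f_{1-j}$ and $g_j=g$, with $\eta$ small for the first claim and close to one for the second. ∎

## Appendix B. Proof of Lemma III.4

Write $f=f_j$.

(a) By Lemma II.1(3), there is $a>0$ with $m:=a\log\int e^{T/a}f<-aE$. The function $H(t)=m+a(e^z-1+E)$ is a majorant, because $xz\le d_1(x,1)+e^z-1$. It satisfies $\int H(T)f=m+aE<0$.

(b) For $a,\lambda>0$ and $m,\nu\in\mathbb R$, let

$$\begin{aligned}H(t)&=m+\nu+aE+\lambda\epsilon+\sup_{x,y\ge0}\{(t-m)x-\nu y-a\,d_1(x,y)-\lambda\varphi(y)\}\\&=m+\nu+aE+\lambda\epsilon+\lambda\varphi^*\!\left(\frac{a(e^z-1)-\nu}\lambda\right).\end{aligned}\tag{16}$$

Inserting $x=q/f$ and $y=g/f$ and integrating proves (5). The slope has the stated form.

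To choose the parameters, let $U(E',\epsilon',m_1,m_2)$ be the supremum of $\int Tq$ over nonnegative functions $q,g$ with

$$\int d_1(q,g)\le E',\qquad\int d(g,f)\le\epsilon',\qquad\int q=m_1,\qquad\int g=m_2.$$

The function $U$ is concave. It is finite near $(E,\epsilon,1,1)$, as the choice $q=m_1f$, $g=m_2f$ shows, and its value $U_0$ at that point is negative. Let $(a,\lambda,m,\nu)$ be a supergradient there, so that $a,\lambda\ge0$. Increase $a$ and $\lambda$ by a small $\eta>0$. Then, for all integrable $q,g\ge0$ with finite divergences,

$$m+\nu+aE+\lambda\epsilon+\int\big[(T-m)q-\nu g-a\,d_1(q,g)-\lambda d(g,f)\big]\le U_0+\eta(E+\epsilon)<0.$$

At each point of $\Omega$, choose $(q/f,g/f)$ as the best of the first $k$ terms of a dense sequence in $(0,\infty)^2$. Monotone convergence as $k\to\infty$ gives $\int H(T)f<0$.

(c) For $\alpha<1$, the function (16) is finite somewhere only if

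$$\beta:=\lambda/a+(1-\alpha)(1+\nu/a)>0.$$

Define $\kappa>0$ by $w:=\beta^\alpha\kappa^{1-\alpha}=\lambda/a$. Every pair $\beta,\kappa>0$ arises from exactly one choice of $(\lambda/a,\nu/a)$. Direct expansion gives, for any real $\zeta$,

$$x\zeta+\beta y-d_1(x,\beta y)-d(\beta y,\kappa)=x(\zeta+\log\beta)-\frac\nu ay-d_1(x,y)-w\varphi(y)+1+\frac\nu a-d(\beta,\kappa).$$

The supremum of the left side over $x,y\ge0$ is $\kappa\varphi^*(e^\zeta)$. After renaming $m+a\log\beta$ as $m$, (16) therefore becomes

$$H(t)=m+a\big[\kappa\varphi^*(e^z)+E+d(\beta,\kappa)+\epsilon\beta^\alpha\kappa^{1-\alpha}-1-\log\beta\big].$$

Minimizing over $\beta$ gives (7) with

$$K_\epsilon(\kappa)=\min_{\beta>0}\big\{d(\beta,\kappa)+\epsilon\beta^\alpha\kappa^{1-\alpha}-1-\log\beta\big\}.$$

Let $\chi=1-\alpha(1-\alpha)\epsilon>0$. The $\beta$-derivative of the expression in braces is

$$\frac{1-\chi(\kappa/\beta)^{1-\alpha}}{1-\alpha}-\frac1\beta.$$

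It increases strictly in $\beta$ from $-\infty$ to $1/(1-\alpha)$, and it decreases in $\kappa$. The minimizer $\beta$ is therefore unique, smooth in $(\epsilon,\kappa)$ and increasing in $\kappa$. It satisfies $\chi\beta^\alpha\kappa^{1-\alpha}=\beta-1+\alpha$. Hence

$$\partial_\epsilon K_\epsilon(\kappa)=\beta^\alpha\kappa^{1-\alpha}=\frac{\beta-1+\alpha}\chi$$

is increasing in $\kappa$. Integration over $[\epsilon,\tilde\epsilon]$ proves the last assertion. ∎
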